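# Which melodies can an echo state network play with a single nonlinear unit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which periodic sequences ("melodies") can be generated, exactly and with exponential stability, by an echo state network with linear internal units and one fed-back tanh output unit without bias. For every melody of period $P$ outside an explicit null set, the answer depends on the sign of one $P\times P$ determinant. If it is positive, a network with at most $8P$ internal units, designed for the melody, generates it. Otherwise no network of any size does. Among the on/off rhythms of period $P$, the fraction that can be generated tends to one half as $P\to\infty$. A bias removes the obstruction for almost every melody. Without a bias, every melody is arbitrarily close to one of period $3P$ that can be generated.

**key words:** echo state networks, output feedback, periodic attractors, odd-number limitation

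**Zusammenfassung.** Wir bestimmen, welche periodischen Folgen ein Echo-State-Netz mit linearen inneren Neuronen und einem rückgekoppelten tanh-Ausgabeneuron ohne Bias exakt und exponentiell stabil erzeugen kann. Für fast alle Folgen entscheidet darüber das Vorzeichen einer Determinante.

## 1 Introduction

An echo state network with output feedback can be taught a periodic sequence by adjusting its output weights alone. In the report that introduced these networks, Jaeger trains 400 sigmoid units to cycle through "The House of the Rising Sun". He observes that such a cycle cannot be an attractor if the internal units and the output unit are all linear [4, Section 4.1].

This article takes up the case just beyond that observation. We make all internal units linear and keep only the tanh of the output unit. Which melodies can such a network generate exactly and stably?

Counting parameters suggests that almost all can be generated. Fitting a melody of period $P$ uses up $P$ output weights, and a large network has any number left over for stabilization. But the count is misleading. Without a bias, such a network can stably produce a click on every third step. It cannot stably produce a click on every fourth step, whatever its size and weights. Behind this lies a parity obstruction. Our main result, Proposition 3, says that for almost every melody there is no other obstruction.

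The second section describes the networks and expresses stability through a determinant.

The third section gives a topological criterion that covers all melodies, and reduces it to a sign for generic ones.

The fourth section treats on/off rhythms, where the sign counts the rests.

The fifth section presents two ways around the obstruction.

Section 6 compares the results with earlier work and lists open questions. All proofs are collected in the appendices.

## 2 Playable melodies

Our networks have $N$ linear internal units, one output unit and no input. They evolve by

$$\mathbf x(n+1)=\mathbf W\mathbf x(n)+\mathbf b\,y(n),\qquad y(n)=\tanh\big(\mathbf c^\top\mathbf x(n)+\beta\big).\tag{1}$$

All weights are real. The *reservoir* $(\mathbf W,\mathbf b)$ is always assumed to have spectral radius below 1, which is the linear form of the echo state property. It is *controllable* if $\mathbf b,\mathbf W\mathbf b,\dots,\mathbf W^{N-1}\mathbf b$ are linearly independent. The bias $\beta$ is zero unless we say otherwise. A direct connection from the output unit to itself, as allowed in [4], can be replaced by one more internal unit.

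A *melody* of period $P$ is a vector $y\in(-1,1)^P$, extended periodically. We associate with it

$$z(n)=\operatorname{artanh}y(n),\qquad e(n)=\frac1{1-y(n)^2},\qquad E=\operatorname{diag}\big(e(0),\dots,e(P-1)\big).$$

Teacher forcing with $y$ produces the echo state $\mathbf x^*(n)=\sum_{k\ge1}\mathbf W^{k-1}\mathbf b\,y(n-k)$.

**Definition 1** *A network* reproduces *$y$ if $\mathbf c^\top\mathbf x^*(n)+\beta=z(n)$ for all $n$. Then $\mathbf x^*$ is a periodic orbit of (1). Its* multipliers *are the eigenvalues of*

$$\mathbf J=\mathbf J_{P-1}\cdots\mathbf J_0,\qquad \mathbf J_n=\mathbf W+e(n)^{-1}\mathbf b\mathbf c^\top .$$

*The network* plays *$y$ if it reproduces $y$ and all multipliers have modulus below 1. A melody is* playable *if some network without bias, of any size, plays it.*

Let $S$ be the cyclic shift $(Sv)(n)=v(n-1)$ on $\mathbb C^P$. Put $\omega=\exp(2\pi\mathrm i/P)$ and $\hat v_j=P^{-1}\sum_n v(n)\omega^{-jn}$, with indices modulo $P$. A *circulant* $K$ is a polynomial in $S$. It multiplies $\hat v_j$ by an eigenvalue $k_j$, and it is real exactly when $k_{-j}=\bar k_j$ for all $j$. We write

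$$\Phi(K)=\det(E-K).$$

In the Fourier basis, $E$ has entries $\hat e_{j-j'}$ and $K$ is diagonal. Hence $\Phi$ is affine in each $k_j$ separately.

The *transfer function* of the network is

$$H(\zeta)=\zeta\,\mathbf c^\top(I-\zeta\mathbf W)^{-1}\mathbf b .$$

It vanishes at 0 and has no pole in the closed unit disc $\mathbb D$. The circulant $H(\zeta S)$ has eigenvalues $H(\omega^{-j}\zeta)$.

**Proposition 1** *A network, with or without bias, reproduces $y$ if and only if $H(S)y+\beta\mathbf 1=z$. In that case it plays $y$ if and only if*

$$\Phi\big(H(\zeta S)\big)\ne0\quad\text{for all }\zeta\in\mathbb D.\tag{2}$$

*If it reproduces $y$ and $\Phi(H(S))<0$, then it has a real multiplier greater than 1.*

For most melodies, the notes determine $H(S)$ in every bias-free network that reproduces them.

**Definition 2** (a) *A melody is* full *if $\hat y_j\neq0$ for all $j$. There is then a unique circulant $M$ with $My=z$. It is real and has eigenvalues $m_j=\hat z_j/\hat y_j$. We put*

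$$\Delta(y)=\det(E-M).$$

(b) *A melody is* generic *if it is full and*

$$\operatorname{Im}\big(\hat e_j^{\,2}\,\overline{\hat e_{2j}}\big)\neq0\quad\text{for all }j\text{ with }2j\not\equiv0\pmod P.\tag{3}$$

## 3 How to tell whether a melody is playable, and how to play it

### 3.1 The idea in informal terms, and a metronome

Suppose a network plays a full melody. As $t$ runs from 0 to 1, the real circulant $H(tS)$ travels from $0$ to $M$. By (2) it never meets the wall $\{\Phi=0\}$. The end points are fixed by the melody, so adding units only changes the route.

Conversely, every route that avoids the wall can be turned into a network. A bank of narrow-band filters can carry out one short step of the route. It does not disturb the earlier steps, provided it is much slower than they are. So the question is which circulants can be reached from 0.

As an example take the *metronome* $y=(a,0,\dots,0)$ with $0<a<1$. Put

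$$m=\frac{\operatorname{artanh}a}{a},\qquad e_a=\frac1{1-a^2}.$$

Since $m$ is the mean of $1/(1-y^2)$ over $[0,a]$, we have $1<m<e_a$. The metronome is full, with

$$M=mI,\qquad \Delta=(e_a-m)(1-m)^{P-1}.$$

For even $P$ we have $\Delta<0$, whereas $\Phi(0)>0$. No route exists.

For odd $P$, the straight route $tM$ still hits the wall if $P\ge3$, but there is a detour. When $k_0=1$,

$$\Phi(K)=\frac{e_a-1}{P}\prod_{j=1}^{(P-1)/2}|1-k_j|^2 .$$

First raise $k_0$ from 0 to 1. Next move each pair $k_j,\bar k_j$ from 0 to $m$, passing around the point 1 in the complex plane. Finally raise $k_0$ from 1 to $m$. On the first and last legs, $\Phi$ is affine and positive at both ends. On the middle leg it is positive by the formula. By the next proposition, *the metronome is playable exactly when its period is odd.*

### 3.2 The criterion for arbitrary melodies

Let $\mathcal C_0$ be the connected component of $0$ in the set of real circulants with $\Phi\ne0$.

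**Proposition 2** *For every melody $y$ the following are equivalent.*

1. *$y$ is playable.*
2. *Some $K\in\mathcal C_0$ satisfies $Ky=z$.*
3. *For every $r\in[0,1)$ there is an $N_0$ with this property: every controllable reservoir with at least $N_0$ units and spectral radius at most $r$ plays $y$, without bias, for suitable output weights.*

Appendix B contains the proof. Statement 3 shows that playability belongs to the melody. If one linear reservoir can play it, then so can every sufficiently large controllable one with a given bound $r<1$ on the spectral radius.

### 3.3 The criterion for generic melodies

In the Fourier basis, $\Phi$ is a determinant with a variable diagonal. The set where such a function is positive can have many components. Under condition (3), and for $P\ge3$, it has only one. This is the heart of the following result.

**Proposition 3** *Let $P\geq1$. The generic melodies form an open set of full measure in $(-1,1)^P$.*

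(a) *A full melody with $\Delta(y)\le0$ is not playable. If $\Delta(y)<0$, every bias-free network that reproduces it has a real multiplier greater than 1.*

(b) *A generic melody with $\Delta(y)>0$ is played by some bias-free network with at most $8P$ internal units.*

(c) *The melodies played by bias-free networks with fewer than $P/2$ internal units form a null set.*

The proof is in Appendix C. Thus a generic melody is playable if and only if $\Delta(y)>0$. For almost every playable melody, the smallest network has between $P/2$ and $8P$ units. For $P=48$, the period of the tune in [4], the upper bound is 384.

## 4 Rhythms

A *rhythm* is a melody $y=a\mathbf 1_X$, where $X\subseteq\mathbb Z_P$ and the loudness $a\in(0,1)$ is fixed. The steps outside $X$ are its *rests*. As for the metronome, $z=my$. A full rhythm therefore has

$$\Delta(y)=(e_a-m)^{|X|}(1-m)^{P-|X|}.\tag{4}$$

Rhythms form a null set, so their genericity needs a separate argument. Appendix D supplies it.

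**Proposition 4** (a) *A full rhythm with an odd number of rests is not playable.*

(b) *Let $P$ be an odd prime and suppose that $X\ne l-X$ for every $l$. Then the rhythm is playable if and only if its number of rests is even.*

(c) *As $P\to\infty$ through all integers, the fraction of the $2^P$ rhythms that are playable tends to $1/2$.*

Mirror symmetry can create further obstructions. Take $P=6$ and $X=\{1,5\}$. The Fourier coefficients are proportional to $\cos(\pi j/3)$, so the rhythm is full. It has four rests, so $\Delta>0$.

Let $R$ be the reflection $(Rv)(n)=v(-n)$. For every real circulant $K$, the matrix $R(E-K)$ is symmetric. Its number of positive eigenvalues is therefore constant on $\mathcal C_0$. For $K=0$ and $K=mI$, it consists of two indefinite $2\times2$ blocks and two diagonal entries, at the rests $0$ and $3$. These entries equal $1$ for $K=0$ and $1-m<0$ for $K=mI$. The number of positive eigenvalues drops from 4 to 2, so the rhythm is not playable. Condition (3) cannot simply be omitted from Proposition 3(b).

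## 5 Two ways around the obstruction

### 5.1 A bias

A bias frees the eigenvalue of $H(S)$ at frequency zero. This one degree of freedom achieves what no number of internal units can.

**Proposition 5** *For every $P$, almost every melody of period $P$ is played by a network with bias and at most $8P$ internal units.*

### 5.2 A slight variation

The condition $\Delta<0$ is open, so small changes of the notes do not help as long as the period is kept. They do help if the period is tripled.

**Proposition 6** (a) *Let $y$ be full, with $\Delta(y)\ne0$ and $y(0)\neq0$. Let $y_\varepsilon$ be the melody of period $3P$ made of three copies of $y$, whose first notes are replaced by $y(0)+\varepsilon$, $y(0)-\varepsilon$ and $y(0)$. For all small $\varepsilon>0$, this melody is full and*

$$\Delta(y_\varepsilon)\,\Delta(y)<0 .$$

(b) *For every melody $y$ of period $P$ and every $\delta>0$, some bias-free network with at most $24P$ internal units plays a melody $y'$ of period $3P$ with $\max_n|y'(n)-y(n)|<\delta$.*

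These two propositions are proved in Appendices E and F.

### 5.3 Comments

- The reservoirs with $8P$ or $24P$ units are designed for the melody. Proposition 2 covers reservoirs chosen in advance, but gives no explicit $N_0$.
- Stability is local throughout. The construction uses widely separated time scales, so the multipliers may be very close to the unit circle.
- We prove that suitable output weights exist. We do not claim that a particular training method finds them.
- The obstruction needs linear internal units. It says nothing against the sigmoid reservoir of [4].

## 6 Discussion

Networks of type (1) have mostly been studied for given weights, or with another output function. Kanter, Kessler, Priel and Eisenstein [5] analyse the attractors of a sigmoid perceptron fed with its own past outputs, which is (1) with a delay line as reservoir. Ben-Shushan and Tsodyks [1] train linear reservoirs with a binary output unit. For linear reservoirs, Susman et al. [12] study sinusoidal targets, and Saqib and Padoan [10] describe training as interpolation of a transfer function. Qian and Fiete [8] derive a mean-field stability boundary for sinusoids in random nonlinear reservoirs.

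In control theory, (1) is a Lur'e system. Seiler and Carrasco [11] fix the filter and construct a nonlinearity that admits a periodic solution. Tong, Grussler and Chong [13] give conditions for the existence of periodic solutions. Here the nonlinearity and the waveform are fixed, and the solution has to be stable.

The sign argument behind Proposition 3(a) is classical. It is the argument of the odd-number limitation in delayed feedback control [14]. What we add is the converse: the exact criterion of Proposition 2, its reduction to one sign, and the linear bound on the number of units. To our knowledge these results are new, as are their consequences in Sections 4 and 5.

Two earlier approaches come close to such a converse.

1. Youla, Bongiorno and Lu [16] show that a parity condition is necessary and sufficient for stabilizing a time-invariant plant by a stable controller of unrestricted structure. Viewed over one period, our loop has $P$ channels, but all of them are governed by the single scalar function $H$. Their theorem does not cover this case, and the rhythm of period 6 shows that parity alone can fail.
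2. Cycles can be stabilized by mixing delays that are multiples of the period [2]. In our setting such a filter keeps $H(tS)$ scalar. It then meets the wall at $K=I$ for every rhythm with at least one note and one rest. The detours of Appendix C use the other delays in an essential way.

Three of our tools are borrowed. Closing loops on separated time scales goes back to Fisher and Fuller [3]. The approximation with prescribed poles in Appendix B is in the style of Walsh [15]. Proposition 6(a) reflects the known fact that the 3-cycles near a 1:3 resonance are saddles [6].

The following questions remain open.

1. If the notes are independent and uniform on $(-1,1)$, does the probability of being playable tend to $1/2$? We have proved this only for rhythms.
2. Does $\Delta>0$ suffice for every full melody whose sequence $|y(n)|$ has no shift or mirror symmetry?
3. How small can the multipliers of a playable melody be made?
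4. Which playable melodies are found by the noise insertion of [4]?

## A Proof of proposition 1

Expanding $H$ as a power series gives $\mathbf c^\top\mathbf x^*(n)=(H(S)y)(n)$. This is the first claim.

On $\mathbb C^P\otimes\mathbb C^N$ consider the block cyclic matrix $(\mathcal J\xi)(n)=\mathbf J_{n-1}\xi(n-1)$. It satisfies $\det(I-\zeta\mathcal J)=\det(I-\zeta^P\mathbf J)$ and

$$\mathcal J=S\otimes\mathbf W+(S\otimes\mathbf b)(E^{-1}\otimes\mathbf c^\top).$$

The matrix determinant lemma yields, for $\zeta\in\mathbb D$,

$$\det(I-\zeta^P\mathbf J)=\det(I-\zeta^P\mathbf W^P)\,\frac{\Phi(H(\zeta S))}{\det E}.$$

The first factor on the right has no zero in $\mathbb D$. So (2) holds exactly when all multipliers have modulus below 1.

Finally, $\Phi(H(tS))$ is real for $t\in[0,1]$ and positive at $t=0$. If it is negative at $t=1$, it vanishes at some $t\in(0,1)$. Then $t^{-P}>1$ is a multiplier. ∎

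## B Proof of proposition 2

We recall two facts on realization. First, let $q(\zeta)=\det(I-\zeta\mathbf W)$. Every transfer function of the reservoir has the form $\zeta p/q$, with $p$ real and $\deg p<N$. If the reservoir is controllable, every such $p$ occurs, because the linear map $\mathbf c\mapsto p$ is injective. Second, every real $q$ with $\deg q\le N$, $q(0)=1$ and no zero in $\mathbb D$ comes from a controllable reservoir with $N$ units, given by a companion matrix.

Let $\mathbb H=\{\operatorname{Re}s\ge0\}\cup\{\infty\}$. A *move* from a real circulant $K$ to a real circulant $K'$ is a family of circulants $\Gamma(s)$ such that:

- its eigenvalues $\gamma_j(s)$ are rational functions without poles in $\mathbb H$, with $\gamma_{-j}(\bar s)=\overline{\gamma_j(s)}$;
- $\Gamma(\infty)=K$ and $\Gamma(0)=K'$;
- $\Phi(\Gamma(s))\neq0$ for all $s\in\mathbb H$.

The *degree* of the move is $\sum_j\deg\gamma_j$.

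Suppose $\Phi$ has no zero on the closed ball of complex circulants with centre $K$ and radius $\|K'-K\|$. Then $\Gamma(s)=K+(K'-K)/(1+s)$ is a move of degree at most $P$. We call it a *short move*.

**Lemma 1** *If a chain of moves of total degree $d$ leads from $0$ to $K$, then some network with $d+P$ internal units satisfies $H(S)=K$ and (2).*

**Proof.** By induction on the number of moves, we construct a real rational function $H$ with the following properties. It satisfies $H(0)=0$, $H(S)=K$ and (2). It has at most $d$ finite poles, counted with multiplicity, and none in $\mathbb D$. It is $O(|\zeta|^P)$ at infinity. By the facts above, such a function is realized with $d+P$ units.

For the empty chain take $H=0$. Now let $H$ belong to $K$, and let $\Gamma$ be a move from $K$ to $K'$. Put $\delta_j=\gamma_j-k_j$, so that $|\delta_j(s)|\le C/(1+|s|)$ on $\mathbb H$. Let $F(\zeta)=P^{-1}\sum_{k=1}^P\zeta^k$. This polynomial equals 1 at $\zeta=1$, and it vanishes at 0 and at the other $P$-th roots of unity. For $\varepsilon>0$ define

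$$H_\varepsilon(\zeta)=H(\zeta)+\sum_j F(\omega^j\zeta)\,\delta_j\!\Big(\frac{1-\omega^j\zeta}{\varepsilon}\Big).$$

This function is real and vanishes at 0. It has no pole in $\mathbb D$, since $\operatorname{Re}(1-\omega^j\zeta)\ge0$ there. The bounds on its poles and growth are as required. Moreover $H_\varepsilon(\omega^{-j})=k_j+\delta_j(0)=k_j'$.

It remains to check (2). The matrix $\omega S$ is conjugate to $S$ by $\operatorname{diag}(\omega^n)$, which commutes with $E$. So it suffices to consider $\zeta\in\mathbb D$ with $|\arg\zeta|\le\pi/P$. In this sector, $|1-\omega^l\zeta|$ is bounded away from zero for $l\not\equiv0$. Hence, uniformly,

$$H_\varepsilon(\zeta S)=H(\zeta S)+F(\zeta)\Big(\Gamma\Big(\frac{1-\zeta}\varepsilon\Big)-K\Big)+O(\varepsilon).$$

If $|1-\zeta|\ge\sqrt\varepsilon$, this equals $H(\zeta S)+O(\sqrt\varepsilon)$. Otherwise it equals $\Gamma((1-\zeta)/\varepsilon)+O(\sqrt\varepsilon)$. The sets $\{H(\zeta S):\zeta\in\mathbb D\}$ and $\Gamma(\mathbb H)$ are compact and contain no zero of $\Phi$. So (2) holds for small $\varepsilon$. ∎

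"1 ⇒ 2": By Proposition 1, the path $H(tS)$, $0\le t\le1$, stays in $\mathcal C_0$, and $H(S)y=z$.

"2 ⇒ 1": The set $\mathcal C_0$ is open and connected, so it contains a path from $0$ to $K$. By compactness, the path can be subdivided into short moves. Apply Lemma 1 and Proposition 1.

"1 ⇒ 3": Let $\mathcal V$ be the space of transfer functions of a controllable reservoir with $N$ units and spectral radius at most $r$. Put $\tilde q(\zeta)=\det(\zeta I-\mathbf W)$ and $B=\tilde q/q$. The spectrum of $\mathbf W$ is closed under conjugation, so $B$ is a Blaschke product of degree $N$. Thus $|B|\le1$ on $\mathbb D$. On the circle $|\zeta|=2$ we have $|1/B|\le\theta^N$, where $\theta=(1+2r)/(2+r)<1$.

For $k\ge1$, polynomial division gives $\zeta^{k-1}q=u\tilde q+p$ with $\deg p<N$. Then $\zeta^k-\zeta p/q=\zeta uB$. For $\zeta\in\mathbb D$,

$$u(\zeta)=\frac1{2\pi\mathrm i}\oint_{|v|=2}\frac{v^{k-1}}{B(v)}\,\frac{dv}{v-\zeta},$$

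because $p/\tilde q$ is analytic outside $\mathbb D$ and vanishes at infinity. So $\zeta^k$ is within $2^k\theta^N$ of $\mathcal V$ in the supremum norm on $\mathbb D$.

Let $H$ be the transfer function of a network that plays $y$. It is a uniform limit on $\mathbb D$ of real polynomials vanishing at 0. Hence there are $\tilde H,\tilde H_1,\dots,\tilde H_P\in\mathcal V$ that approximate $H,\zeta,\dots,\zeta^P$, with errors that tend to zero as $N\to\infty$, uniformly over the reservoirs considered. The matrices $S,\dots,S^P$ are a basis of the real circulants. For large $N$ we can therefore write

$$H(S)-\tilde H(S)=\sum_k\alpha_k\tilde H_k(S)$$

with real coefficients $\alpha_k\to0$. The function $\tilde H+\sum_k\alpha_k\tilde H_k\in\mathcal V$ has the same value at $S$ as $H$ and tends uniformly to $H$. For large $N$ it satisfies (2).

"3 ⇒ 1": Delay lines are controllable and have spectral radius 0. ∎

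## C Proof of proposition 3

With $\vartheta=2\pi j/P$ we have

$$P^3\operatorname{Im}\big(\hat e_j^{\,2}\,\overline{\hat e_{2j}}\big)=\sum_{n_1,n_2,n_3}e(n_1)e(n_2)e(n_3)\sin\big(\vartheta(2n_3-n_1-n_2)\big).\tag{5}$$

If $2j\not\equiv0$, the coefficient of $e(0)^2e(1)$ is $2\sin\vartheta\,(\cos\vartheta-1)\neq0$. Thus each condition in Definition 2 excludes only the zero set of a nonzero analytic function of $y$. This proves the first sentence of the proposition.

"(a)": A bias-free network that reproduces a full melody has $H(S)=M$. Apply Proposition 1.

"(b)": Suppose first that $P\ge3$. Fix indices $h,j$ with $2h\equiv0$ and $2j\not\equiv0$. A *slice of type $(h,j)$* consists of the real circulants in which $k_h\in\mathbb R$ and $k_j=\bar k_{-j}\in\mathbb C$ vary, while all other eigenvalues are frozen.

Write $E-K$ in the Fourier basis. Let $g$ be its principal minor on the frozen indices, with $g=1$ if there are none. If $g\neq0$, we can form the Schur complement on the indices $h,j,-j$. Negating both indices of an entry of $E-K$ conjugates that entry. Hence $g$ is real, and the Schur complement has the form

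$$\begin{pmatrix}t&u&\bar u\\ v&\lambda&w\\ \bar v&\bar w&\lambda'\end{pmatrix}.$$

Here $u,v,w$ depend only on the frozen eigenvalues. The variables $t,\lambda,\lambda'$ are $-k_h,-k_j,-k_{-j}$ up to additive constants. On the slice, $t$ is real and $\lambda'=\bar\lambda$. For arbitrary complex values of the three variables, $\Phi$ equals

$$\phi_t(\lambda,\lambda')=g\Big[t\big(\lambda\lambda'-|w|^2\big)-\bar u\bar v\lambda-uv\lambda'+2\operatorname{Re}(uw\bar v)\Big].\tag{6}$$

Call the slice *good* if $g\ne0$ and $\operatorname{Im}(uw\bar v)\neq0$.

**Lemma 2** *In a good slice, every value of $k_h$ occurs at some point with $\Phi>0$. Any two points of the slice with $\Phi>0$ are joined by a chain of moves of total degree at most 9.*

**Proof.** On the circle $|\lambda|=|w|$, formula (6) gives

$$\phi_t(\lambda,\bar\lambda)=2g\big[\operatorname{Re}(uw\bar v)-\operatorname{Re}(\bar u\bar v\lambda)\big].$$

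This does not depend on $t$. It takes both signs on the circle, because $|\operatorname{Re}(uw\bar v)|<|uvw|$. Choose a point $\lambda^*$ of the circle where it is positive. This proves the first claim.

For fixed real $t$, let $\Omega_t=\{\lambda:\phi_t(\lambda,\bar\lambda)>0\}$. If $t\ne0$, then

$$\phi_t(\lambda,\bar\mu)=gt\Big[\Big(\lambda-\frac{uv}t\Big)\overline{\Big(\mu-\frac{uv}t\Big)}-\Big|w-\frac{\bar uv}t\Big|^2\Big].$$

So $\Omega_t$ is the inside or the outside of a circle, and $\phi_t(\lambda,\bar\mu)\ne0$ for all $\lambda,\mu\in\Omega_t$. If $t=0$, then $\Omega_t$ is a half-plane. The same non-vanishing holds, because $\operatorname{Re}\phi_0(\lambda,\bar\mu)$ is the mean of $\phi_0(\lambda,\bar\lambda)$ and $\phi_0(\mu,\bar\mu)$.

Suppose that two distinct points lie on the boundary of a closed disc contained in $\Omega_t$. Let $\lambda(s)$ be a Möbius map of $\mathbb H$ onto this disc that sends $\infty$ and $0$ to the two points. Put $\lambda'(s)=\overline{\lambda(\bar s)}$. By the non-vanishing just shown, this defines a move of degree 2.

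Such a disc exists for any two points of an open disc or half-plane: take the hyperbolic disc that has them as the ends of a diameter. If $\Omega_t$ is the outside of a circle, any two of its points lie in two intersecting open half-planes contained in $\Omega_t$, and two moves suffice. Thus any two points of $\Omega_t$ are joined with total degree at most 4.

Now join two given points by

$$(t_0,\lambda_0)\to(t_0,\lambda^*)\to(t_1,\lambda^*)\to(t_1,\lambda_1).$$

For the middle step take $t(s)=t_0+(t_1-t_0)/(1+s)$, along which $\Phi$ is constant. The total degree is at most $4+1+4$. ∎

**Lemma 3** *Let $P\ge3$ and assume (3). Every real circulant $M'$ with $\Phi(M')>0$ is reached from $0$ by a chain of moves of total degree at most $13P/2$.*

**Proof.** We first show that almost every slice is good. The expression $g^4\operatorname{Im}(uw\bar v)$ extends to a polynomial in the real coordinates of the frozen eigenvalues, and the slice is good wherever this polynomial is nonzero. Give all frozen eigenvalues the same real value $\tau$, and let $\tau\to\infty$. Then $g\neq0$ eventually, and

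$$uw\bar v\to\hat e_{h-j}^{\,2}\,\hat e_{2j}=\hat e_{h-j}^{\,2}\,\overline{\hat e_{2(h-j)}}.$$

By (3) the limit is not real, so the polynomial is nonzero. The same substitution shows that $\partial\Phi/\partial k_0$ is a nonzero polynomial.

Let $\ell=\lfloor(P-1)/2\rfloor$, and let $K,K'$ be real circulants. For $0\le j\le\ell$, define a line $L_j$ of real circulants as follows. The eigenvalue $k_0$ is free. The eigenvalues $k_{\pm1},\dots,k_{\pm j}$, and $k_{P/2}$ if $P$ is even, are those of $K'$. The remaining ones are those of $K$.

For $1\le j\le\ell$, let $\Sigma_j$ be the slice of type $(0,j)$ that contains $L_{j-1}$ and $L_j$. For even $P$, let $\Sigma_0$ be the slice of type $(P/2,1)$ through $K$.

For almost every pair $(K,K')$, all these slices are good and $\Phi$ is non-constant on every $L_j$. Choose such a pair with $K$ near $0$ and $K'$ near $M'$, so that $\Phi(K)>0$, $\Phi(K')>0$, and there are short moves $0\to K$ and $K'\to M'$.

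If $P$ is odd, $K$ lies in $\Sigma_1$. If $P$ is even, Lemma 2 takes us within $\Sigma_0$ from $K$ to a point with $\Phi>0$ and $k_{P/2}=k'_{P/2}$, and this point lies in $\Sigma_1$.

For $j=1,\dots,\ell$ in turn, use Lemma 2 within $\Sigma_j$ to reach a point of $L_j$ with $\Phi>0$. Such a point exists because $\Phi$ is affine and non-constant on $L_j$. For $j=\ell$ take the point $K'$.

We have used $\lfloor P/2\rfloor$ slices and two short moves. The total degree is at most $9P/2+2P$. ∎

Apply Lemma 3 with $M'=M$, and then Lemma 1. The resulting network plays $y$ and has at most $15P/2$ units.

Now let $P\le2$. All real circulants are then symmetric. If $E-M'$ is positive definite, then $\Gamma(s)=M'/(1+s)$ is a move from $0$ to $M'$. Indeed, the Hermitian part of $E-\Gamma(s)$ is a convex combination of $E$ and $E-M'$. For $M'=M$ we have

$$y^\top(E-M)y=\sum_n y(n)\big(e(n)y(n)-z(n)\big)>0.$$

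Together with $\Delta>0$ and $P\le2$, this makes $E-M$ positive definite. Lemma 1 gives a network with at most $2P$ units.

"(c)": The transfer functions of networks with $N$ units are described by the $2N$ real coefficients of $p$ and $q$. The matrix $H(S)$ depends smoothly on these coefficients. For $2N<P$, its values therefore lie in a null subset of the $P$-dimensional space of real circulants.

Differentiating $My=z$ gives $\dot M\,y=(E-M)\dot y$. So $y\mapsto M$ is a local diffeomorphism on the full melodies with $\Delta\neq0$, which include all playable full melodies. The preimage of a null set under this map is null. The melodies that are not full form a null set as well. ∎

## D Proof of proposition 4

"(a)": This follows from (4) and Proposition 3(a).

For the other parts, let $\chi=\mathbf 1_X$. For $j\not\equiv0$ we have $\hat e_j=(e_a-1)\hat\chi_j$. So the rhythm is generic if all $\hat\chi_j$ are nonzero and (3) holds with $\chi$ in place of $e$. By (4) and Proposition 3, a generic rhythm is playable exactly when its number of rests is even.

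"(b)": For prime $P$, a rational vector with a vanishing Fourier coefficient at some $j\not\equiv0$ is constant. The hypothesis excludes constant $\chi$, so the rhythm is full.

Suppose that $\hat\chi_j^{\,2}\,\overline{\hat\chi_{2j}}$ is real for some $j\not\equiv0$. Put $\xi=\hat\chi_j/\overline{\hat\chi_j}\in\mathbb Q(\omega)$. Let $\sigma$ be the automorphism $\omega\mapsto\omega^2$. It commutes with complex conjugation and sends $\hat\chi_j$ to $\hat\chi_{2j}$. Our supposition says that $\sigma\xi=\xi^2$. Iteration gives

$$\xi=\sigma^{P-1}\xi=\xi^{2^{P-1}}.$$

Thus $\xi$ is a root of unity of odd order in $\mathbb Q(\omega)$, so $\xi=\omega^{-jl}$ for some $l$. This means that the $j$-th Fourier coefficient of $\mathbf 1_X-\mathbf 1_{l-X}$ vanishes. That vector is then constant. Its sum is zero, so $X=l-X$, a contradiction. Hence the rhythm is generic.

"(c)": Choose $X$ uniformly at random. Exactly half of all rhythms have an even number of rests. It therefore suffices to show that the rhythm is generic with probability tending to 1.

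By Galois conjugation, the events $\{\hat\chi_j=0\}$ and $\{\hat\chi_j^{\,2}\,\overline{\hat\chi_{2j}}\in\mathbb R\}$ depend only on the order $d$ of $j$ in $\mathbb Z_P$. For $d=1$, the first event has probability $2^{-P}$. For $d=2$, it has probability $O(P^{-1/2})$. For $d\ge3$, it is contained in the second event.

We bound the second event with the polynomial Littlewood–Offord inequality [9], see also [7], in the following form.

> There are constants $C,\kappa>0$ with this property. Let a real multilinear polynomial of degree 3 in independent uniform signs have $r\geq1$ cubic monomials with nonzero coefficients on pairwise disjoint sets of variables. Then it vanishes with probability at most $Cr^{-\kappa}$.

Consider (5) with $\chi$ in place of $e$. For $2\le l<P$, the coefficient of $\chi(n)\chi(n+1)\chi(n+l)$ is

$$2\big[\sin\vartheta(2l-1)+\sin\vartheta(2-l)+\sin\vartheta(-1-l)\big]=-8\sin\frac{\vartheta(2l-1)}2\,\sin\frac{\vartheta(l-2)}2\,\sin\frac{\vartheta(l+1)}2 .$$

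It is nonzero if $d$ divides none of $2l-1$, $l-2$ and $l+1$. We can take $l=d$ for $d\in\{4,5\}$, and $l=3$ for all other $d\ge3$. This gives $\lfloor P/6\rfloor$ disjoint monomials with nonzero coefficients. Passing from bits to signs and reducing to multilinear form only rescales these coefficients.

So the second event has probability $O(P^{-\kappa})$, uniformly in $d$. Since $P$ has $P^{o(1)}$ divisors, a union bound finishes the proof. ∎

## E Proof of proposition 5

Let $y$ be generic, and let $M'$ be a real circulant that differs from $M$ only in the eigenvalue $m_0$. Then $M'y+\beta\mathbf 1=z$ for a suitable $\beta$. By Lemma 1 and Proposition 1, it suffices to reach one such $M'$ by a chain of moves of total degree at most $7P$.

Let $P\ge3$. By Lemma 3 we only need $\Phi(M')>0$. This can be arranged whenever $\partial\Phi/\partial k_0$ is nonzero at $M$. Multiplied by $\prod_j\hat y_j$, this derivative extends to an analytic function of $y\in(-1,1)^P$. At the metronome, the derivative equals

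$$-\frac{\Delta}{P}\Big(\frac1{e_a-m}-\frac{P-1}{m-1}\Big).$$

This is nonzero for $a$ close to 1, because $e_a/m\to\infty$. So the derivative is nonzero for almost every $y$.

For $P=1$, take $M'=0$. For $P=2$, the eigenvalue $m_1$ is the mean of the strictly convex function $1/(1-y^2)$ over the interval between the two notes. Hence $m_1<\hat e_0$, and $E-M'$ is positive definite when $m_0'$ is sufficiently negative. Appendix C then provides a move from $0$ to $M'$. ∎

## F Proof of proposition 6

"(a)": Let $\gamma=\exp(2\pi\mathrm i/3)$ and $\nu=(1-\bar\gamma)/3$. The three changes of the first note are $\varepsilon(\nu\gamma^l+\bar\nu\gamma^{-l})$ for $l=0,1,2$. We have $|\nu|^2=1/3$, and $\bar\nu^2/\nu$ is purely imaginary. Put $\eta=\operatorname{artanh}''(y(0))$, which is nonzero.

Split $\mathbb C^{3P}$ into the spaces $U_l=\{v:v(n+P)=\gamma^lv(n)\}$. Circulants preserve these spaces. On each of them use the coordinates $v(0),\dots,v(P-1)$, and let $\mathbf e_0$ be the first unit vector.

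The components of $y_\varepsilon$ are $y$, $\varepsilon\nu\mathbf e_0$ and $\varepsilon\bar\nu\mathbf e_0$. The vector $\mathbf e_0\in U_l$ has a nonzero coefficient at each of the $P$ frequencies of $U_l$. So $y_\varepsilon$ is full.

By Taylor expansion, $\operatorname{artanh}y_\varepsilon$ has the component $z+O(\varepsilon^2)$ in $U_0$. Its component in $U_1$ is

$$\big(\varepsilon e(0)\nu+\tfrac12\varepsilon^2\eta\bar\nu^2+O(\varepsilon^3)\big)\mathbf e_0 .$$

Hence the circulant $M_\varepsilon$ of $y_\varepsilon$ acts as $M+O(\varepsilon^2)$ on $U_0$. On $U_1$ and $U_2$ it acts as the scalars $\mu$ and $\bar\mu$, where

$$\mu=e(0)+\frac{\varepsilon\eta\,\bar\nu^2}{2\nu}+O(\varepsilon^2).$$

For small $\varepsilon>0$, the number $\mu$ is not real.

The diagonal matrix $E_\varepsilon$ of $y_\varepsilon$ multiplies each coordinate $n\ne0$ of each $U_l$ by $e(n)$. On the three coordinates $n=0$, it has diagonal entries $e(0)+O(\varepsilon^2)$. Its entry $(l,l')$ there is $\varepsilon\eta\nu+O(\varepsilon^2)$ if $l-l'\equiv1\pmod 3$, and the conjugate of this if $l-l'\equiv-1$.

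In $E_\varepsilon-M_\varepsilon$, the coordinates $n\neq0$ of $U_1$ and $U_2$ therefore split off. They contribute the factor $\prod_{n\ne0}|e(n)-\mu|^2>0$ to the determinant. What remains is

$$\begin{pmatrix}E-M+O(\varepsilon^2)&O(\varepsilon)\\ O(\varepsilon)&\varepsilon\eta\,Q+O(\varepsilon^2)\end{pmatrix},\qquad Q=\begin{pmatrix}-\bar\nu^2/(2\nu)&\bar\nu\\ \nu&-\nu^2/(2\bar\nu)\end{pmatrix}.$$

We have $\det Q=-\tfrac34|\nu|^2=-\tfrac14$. The determinant of the remaining matrix is thus $-\tfrac14\varepsilon^2\eta^2\Delta(y)+O(\varepsilon^3)$, which proves (a).

"(b)": The function $\Delta(y)\prod_j\hat y_j$ extends analytically to $(-1,1)^P$ and is nonzero at the metronome. After an arbitrarily small change, $y$ therefore satisfies the hypotheses of (a). Then one of $y$ and $y_\varepsilon$ is full with $\Delta>0$. This is an open condition, and generic melodies are dense. So there is a generic melody of period $P$ or $3P$, arbitrarily close to $y$, with $\Delta>0$. Proposition 3(b) applies to it. ∎
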